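# Learning the Prior of Fixed-Point Networks of Any Depth from Heterogeneous Clients: Read-Out Distance Sets the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized Bayesian federated learning fits a prior over neural networks to the data of many clients. If the clients are identical, computing a good prior is cryptographically hard. We show that suitable heterogeneity makes it tractable at any depth. We consider layered fixed-point ReLU networks, which include Boolean circuits. The clients share one arbitrary input distribution, and each contributes two noisy samples. Let $P$ bound the size and numerical ranges of the problem.

First, suppose that every hidden unit reaches the output through a client-specific Gaussian weight, and that either the units are Boolean with fan-in at most three or the read-outs have wide Gaussian biases. Then a prior that is within $1/P$ of the best Gaussian process prior in risk can be learned in time $P^{O(1)}$.

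Second, suppose that each hidden bias receives a wide Gaussian shift with probability $\lambda\le P^{-C}$, for an absolute constant $C$, and that each unit has a path of at most $D$ units to a Gaussian read-out. Then $P^{O(D)}\lambda^{-2D}$ clients and operations give the Bayes risk up to $1/P$, whatever the depth. Assuming local pseudorandom generators, for fixed $D\ge2$ and inverse-polynomial $\lambda$, no polynomial-time algorithm succeeds with $o(\lambda^{-2D})$ such clients. Our server uses a spectral update, and the polynomial exponents are large.

## 1 Introduction

In personalized Bayesian federated learning, a server learns a distribution over networks, and a client with few samples uses it as a prior. Zhang et al. [1], [2] develop this approach with Gaussian, Bernoulli–Gaussian and clustered priors. Their error bounds concern an exact solution of a nonconvex problem, and [1] leaves the analysis of algorithms open.

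There is a basic obstacle to an algorithmic guarantee. When all clients have the same network, learning the prior means learning that network, which is hard already with one hidden layer [5], [7]. An efficient method must therefore restrict the network or exploit the differences between clients.

This paper takes the second route. Independent variation of the parameters leaves a trace of individual hidden units in the correlation between two labels of one client. We show how to rebuild a representation of the whole network from these traces, and how many clients this takes. The main difficulty is depth. A layer-by-layer method that loses even a constant factor in accuracy per layer needs exponentially many clients. Our method corrects its own errors, although it never identifies a single hidden unit.

### 1.1 Main Contributions

All results concern layered fixed-point networks, a common input distribution, Gaussian label noise and read-out variances that are at least inverse polynomial. We impose no rank, separation or Lipschitz condition on the network, and no condition on the input distribution.

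We first study Gaussian heterogeneity when every unit is read out. For Boolean units of fan-in at most three, variation of the output weights suffices to approach the Bayes risk in polynomial time. For arbitrary fan-in, wide Gaussian read-out biases let us approach the risk of the best Gaussian process prior. The degree of the polynomial does not depend on the depth (Theorem 1).

Next, we allow read-outs at only some units, together with rare and wide Bernoulli–Gaussian shifts of the hidden biases. The cost is then $P^{O(D)}\lambda^{-2D}$, where $D$ is the largest distance from a unit to a read-out (Theorem 2). Under a standard cryptographic assumption, the exponent $2D$ is optimal for every fixed $D\ge2$, and Theorem 1 fails with one sample per client (Theorem 3). A network that is read out only at its last layer, as in [1], has $D$ equal to its depth. Intermediate read-outs therefore cannot simply be dropped from our results.

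Finally, the same algorithm handles an unknown number of clusters of inverse-polynomial weight, each with its own network. The benchmark there is the best Gaussian process prior (Theorem 4).

We do not analyze the stochastic gradient algorithms of [1]. We keep their client problem, applied to the last layer of a learned network, and replace their server.

### 1.2 Related Works

*Learned priors.* Kim and Hospedales [3] analyze a hierarchical variant of [2], and Riou et al. [4] bound the statistical cost of learning a prior. These works do not give polynomial-time guarantees for worst-case deep networks. Heads that read intermediate layers are used in transfer learning [21].

*Efficient learning of networks.* Hardness can persist after one random perturbation of the weights [6]. Fully polynomial algorithms are known for one hidden layer with positive output weights and Gaussian inputs [8], [9]. With many tasks, Kong et al. [10] use products of two samples from a task to find the span of linear regressors, and we use the same statistic. Collins et al. [11] prove that a two-layer network recovers a shared low-dimensional projection of Gaussian inputs.

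*Learning with intermediate information.* Rivest and Sloan [12] learn circuits when a teacher labels each gate, and use abstention to keep errors from spreading. Daniely [14] learns deep hierarchies of observed labels, and Angluin et al. [13] learn circuits by injecting chosen values into gates. Our learner sees no gate values and chooses no interventions. It sees two noisy values of an unknown combination of units, which changes from client to client.

*Techniques.* Alternately multiplying features and reducing their dimension appears in [15], and in the implicit moment methods of [16], [17]. Restoring approximate bits by a cubic, and protecting them by repeated majorities, are ideas of von Neumann [18]. Discarding points of high leverage goes back at least to [19]. The one-sample lower bound uses dual-rail logic [20].

## 2 Problem Formulation

Each client independently draws a parameter $\theta$ from an unknown population $\Pi$. Its samples follow
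$$y=f_\theta(x)+\varepsilon,\qquad x\sim\mu,\qquad \varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2),$$
with inputs and noises independent of each other and of $\theta$. The distribution $\mu$ on $\{0,\dots,B_0\}^d$ is arbitrary, and $\sigma_\varepsilon$ is known. Norms and inner products of functions refer to $L^2(\mu)$ unless marked otherwise.

The clients share an unknown network with $L$ hidden layers and $k$ units. A unit $u$ computes
$$z_u=\beta_u+\sum_v w_{uv}h_v,\qquad h_u=\phi_u(z_u),\qquad \phi_u(t)=\min\{B_u,\max\{0,\lfloor t/c_u\rfloor\}\},$$
where $v$ ranges over the previous layer. Input units have $h_v=x_v$ and $B_v=B_0$. Weights and biases are integers, and $B_u,c_u$ are positive integers. Thus $\phi_u$ is a quantized, clipped ReLU, and $B_u=c_u=1$ gives a threshold gate. The *range* of $u$ is
$$H_u=\max\Big\{B_uc_u,\ |\beta_u|+\sum_v|w_{uv}|B_v\Big\}.$$
A set $\mathcal E$ of hidden units is *read out*:
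$$f_\theta=a_0+\sum_{u\in\mathcal E}a_uh_u. \tag{1}$$

**Assumption 1.** A known integer $P\ge2$ bounds $d$, $k$, $B_0$, every $H_u$, $\sigma_\varepsilon$ and $1/\sigma_\varepsilon$. The weights $a_0$ and $a_u$ are independent, with laws $\mathcal N(\bar a_u,\sigma_u^2)$, where $|\bar a_u|\le P$ and $1/P\le\sigma_u\le P$.

In every model below,
$$\|f_\theta\|_\infty\le F:=|a_0|+P\sum_{u\in\mathcal E}|a_u|,\qquad \mathbb EF^4\le P^{20}. \tag{2}$$

The server outputs a feature map $\Phi$ and a Gaussian distribution $w$ for the coefficients of the model $\mathbf c^\top\Phi$. A new client with a dataset $\mathcal D$ of size $n$ solves
$$\min_q\ -\mathbb E_{\mathbf c\sim q}\log p_{\mathbf c}(\mathcal D)+\mathrm{KL}(q\,\|\,w). \tag{3}$$
This is the client problem of [1] with balance parameter one, and its solution is the Gaussian posterior. The client predicts with the posterior mean $\hat f$, clipped to $[-P^{13},P^{13}]$. Its risk at a fresh input is
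$$\mathcal R_n=\mathbb E\big(\hat f(x_0)-f_\theta(x_0)\big)^2 .$$

We compare with two oracles that know $\Pi$. The Bayes risk $\mathcal R_n^\star$ is the least risk of any rule. The risk $\mathcal R_n^{\rm lin}$ is the least risk of a rule that is affine in the labels, with coefficients that may depend on all the inputs. It is the risk of the posterior mean under the best Gaussian process prior, and it equals $\mathcal R_n^\star$ when $f_\theta$ is a Gaussian process.

Running time counts arithmetic operations, with eigendecomposition as a polynomial-time primitive. Constants in $O(\cdot)$ are absolute, except in Section 4.2.

## 3 Personalized Learning with Gaussian Distribution

We begin with populations in which every unit is read out and the shared hidden computation does not vary.

**Assumption 2.** Every hidden unit belongs to $\mathcal E$, and one of the following holds.

(a) The inputs and units are $\{0,1\}$-valued, each unit has at most three nonzero incoming weights, and $f_\theta$ is given by (1).

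(b) The read-outs have personal biases: $f_\theta=a_0+\sum_ua_u\phi_u(z_u+\xi_u)$. The $\xi_u\sim\mathcal N(0,\nu_u^2)$ are independent of each other and of the weights, and $H_u\le\nu_u\le P$.

### 3.1 Theoretical Analysis

Call a function $g$ *$M$-visible* if
$$g=\mathbb E[\psi(\theta)f_\theta]\quad\text{for some $\psi$ with }\mathbb E\psi^2\le M^2 .$$
The least such $M$ obeys the triangle inequality. By Cauchy–Schwarz, an $M$-visible $g$ satisfies
$$\langle g,q\rangle^2\le M^2\,\mathbb E\langle f_\theta,q\rangle^2\quad\text{for all }q. \tag{4}$$
The algorithm never needs to know $\psi$.

For an integer $Q\ge\max\{10^4,P\}$ and $M\ge1$, put
$$\delta=Q^{-40},\qquad \tau=\frac{\delta^2}{3M^2},\qquad \chi(s)=\frac{3s-s^3}{2}.$$
We call the population *$(Q,M)$-regular*, with levels $\mathcal B_1,\dots,\mathcal B_L$ of $\pm1$-valued functions, if the following two conditions hold.

1. There is a function space $\mathcal V$ of dimension at most $Q$ with $\mathbb E[\|f_\theta\|_\infty^2\mathbf 1\{f_\theta\notin\mathcal V\}]\le\tau$.
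2. Each $b\in\mathcal B_\ell$ is the sign of a function $s$ with $1/Q\le|s|\le1$. This $s$ is a polynomial of degree at most three in $x/B_0$ and the members of earlier levels, with absolute coefficient sum at most $Q$. The functions $b,s,\chi(s),\chi(\chi(s)),\dots$ are all $M$-visible.

For a feature map $\Phi$, write $Tg=\mathbb E[g(x)\Phi(x)]^\top\Phi$. The first lemma is the core of the paper: its error does not grow with the level. The second turns good features into a good prior. The third shows that shifts of one activation span all functions of its input. The proofs are in the Appendix.

**Lemma 1.** Let the population satisfy (2) and be $(Q,M)$-regular, with $L\le P$. Stage I of Algorithm 1 uses $O(L\log Q)$ rounds and $Q^{O(1)}M^4$ clients and operations. With probability at least $0.95$, its output satisfies $0\preceq T\preceq I$, $\sup_x\|\Phi(x)\|\le Q^{O(1)}$, and
$$\|b-Tb\|\le2Q^{-2}\quad\text{for every $b$ in every level.}$$

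**Lemma 2.** There is an absolute constant $C_0$ with the following property. Suppose that (2) holds, $0\preceq T\preceq I$, $\sup_x\|\Phi(x)\|\le Q^{O(1)}$ and $\mathbb E\|f_\theta-Tf_\theta\|^2\le P^{-C_0}$. Then Stage II, with $Q^{O(1)}$ clients, gives with probability at least $0.95$
$$\mathcal R_n\le\mathcal R_n^{\rm lin}+\frac1{2P}\quad\text{for all }0\le n\le P.$$

**Lemma 3.** For each unit $u$, every function $\Gamma:\{-H_u,\dots,H_u\}\to[-1,1]$ can be written as
$$\Gamma(z)=\sum_{t\in\mathbb Z,\ |t|\le3H_u}\gamma_t\,\phi_u(z+t),\qquad \sum_t|\gamma_t|\le36P^2 .$$

Combining the three lemmas gives the first result.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 uses $O(L\log P)$ rounds and $P^{O(1)}$ clients and operations. With probability at least $0.9$,
$$\mathcal R_n\le\mathcal R_n^{\rm lin}+1/P\quad\text{for all }0\le n\le P .$$
Under Assumption 2(a), $\mathcal R_n^{\rm lin}=\mathcal R_n^\star$.

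*Proof.* Take $Q$ to be a large fixed power of $P$. The constant function $1$ is $P$-visible through $\psi=(a_0-\bar a_0)/\sigma_0^2$. We include it in $\mathcal B_1$, with $s=1$.

In case (a), $h_u$ is $P$-visible through $\psi=(a_u-\bar a_u)/\sigma_u^2$. Let $\mathcal B_\ell$ contain $b_u=2h_u-1$ for each unit of layer $\ell$. A Boolean function of three bits is a cubic with coefficient sum at most $27$. We can therefore take $s=b_u$, which $\chi$ leaves unchanged. Let $\mathcal V$ be the span of $1$ and the $h_u$.

In case (b), $\phi_u(z_u+\xi_u)$ depends on $\xi_u$ only through $\lfloor\xi_u\rfloor$. For integers $|t|\le3H_u$,
$$p_t:=\Pr(\lfloor\xi_u\rfloor=t)\ge c_0/P,\qquad c_0=e^{-8}/\sqrt{2\pi}. \tag{5}$$
The weight $\psi=\mathbf 1\{\lfloor\xi_u\rfloor=t\}(a_u-\bar a_u)/(p_t\sigma_u^2)$ shows that $\phi_u(z_u+t)$ is $P^{O(1)}$-visible. By Lemma 3, so is every $[-1,1]$-valued function of $z_u$. For $u$ in layer $\ell$ and integers $|t|\le H_u$, put in $\mathcal B_\ell$ the sign $b_{u,t}$ of
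$$s_{u,t}=\frac{z_u-t+1/2}{3P}. \tag{6}$$
We have $1/(6P)\le|s_{u,t}|\le1$. Since $h_v=\sum_{j=1}^{B_v}(1+b_{v,jc_v})/2$ for each hidden unit $v$, the function $s_{u,t}$ is affine in $x/B_0$ and earlier levels, with coefficient sum at most one. Its iterates under $\chi$ are $[-1,1]$-valued functions of $z_u$, so they are visible. Let $\mathcal V$ consist of sums of functions of single pre-activations. Its dimension is at most $k(2P+1)$.

In both cases the population is $(Q,M)$-regular with $M=P^{O(1)}$. Each $f_\theta$ is a combination of members of the levels with coefficient sum at most $F$. Lemma 1 gives $\mathbb E\|f_\theta-Tf_\theta\|^2\le4P^{10}Q^{-4}$, and Lemma 2 applies. In case (a), $f_\theta$ is a Gaussian process. ∎

**Remark 1.** Take any Boolean circuit $g$, written in layers with fan-in at most three. Give its output gate $\bar a_u=1$, set the other means to zero, and take $\sigma_u=1/P$. The clients' functions then differ from $g$ by $O(1/P)$ in mean square, and Theorem 1 with $n=0$ learns $g$ itself. Since $P$ may be any valid upper bound, this variation can be any sufficiently small inverse polynomial. With no variation, the task is cryptographically hard [5].

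### 3.2 Algorithm

The server maintains a feature map $\Phi$ and a set $G$ of accepted inputs. Each is described by the matrices broadcast so far. In every round, it forms cubic products of the features and keeps the directions in which the clients' functions have the largest second moment.

---

**Algorithm 1.** Set $R=Q^5$, $\rho=(\delta/2Q)^2$ and $t^*=4\lceil\log_2Q\rceil$. Start with no features, and with $G$ containing all inputs. Every round uses $Q^{O(1)}M^4$ fresh clients, each with two samples $(x,y),(x',y')$.

**Stage I.** Repeat the following $L(t^*+2)$ times.

1. Define $\Psi(x)=\mathbf 1_G(x)\,\big(1,\ x/B_0,\ \Phi(x)\big)^{\otimes3}$.
2. Average $\Psi(x)\Psi(x)^\top$ over the clients to get $\hat{\mathbf A}$. Average and symmetrize $yy'\,\Psi(x)\Psi(x')^\top$ to get $\hat{\mathbf K}$.
3. Set $\mathbf W=(\hat{\mathbf A}+\rho I)^{-1/2}$. Let the columns of $\mathbf V$ be the top $Q$ orthonormal eigenvectors of $\mathbf W\hat{\mathbf K}\mathbf W$, or all of them if there are fewer.
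4. Update $\Phi\leftarrow\mathbf V^\top\mathbf W\Psi$ and $G\leftarrow\{x\in G:\|\mathbf W\Psi(x)\|\le R\}$.

**Stage II.** Average $y\Phi(x)$ to get $\hat{\mathbf m}$. Average and symmetrize $yy'\,\Phi(x)\Phi(x')^\top$ to get $\hat{\mathbf S}$. Output $\Phi$ and
$$w=\mathcal N\big(\hat{\mathbf m},\ (\hat{\mathbf S}-\hat{\mathbf m}\hat{\mathbf m}^\top)_+\big),$$
where $(\cdot)_+$ sets negative eigenvalues to zero.

---

Each client participates once, and the server needs only averages of the uploads. Any upper bound on $L$, such as $P$, can be used in its place.

## 4 Sparse Personalized Learning with Bernoulli–Gaussian Distribution

We now let $\mathcal E$ be any set of units, and let personal parameters propagate through the network.

**Assumption 3.** The client's function is (1), evaluated with the hidden biases $\beta_u+\xi_u$. The shifts are independent of each other and of the output weights. Each $\xi_u$ is zero with probability $1-\lambda$ and is otherwise drawn from $\mathcal N(0,\nu_u^2)$, where $H_u\le\nu_u\le P$. Every hidden unit starts a directed path of nonzero weights that contains at most $D$ units and ends in $\mathcal E$.

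The least such $D$ is the *read-out distance*. Units with no path to $\mathcal E$ can be deleted. Reading out every unit gives $D=1$, and reading out every $j$-th layer and the last gives $D\le j$. The algorithm is given $\lambda$ and $D$.

### 4.1 Theoretical Analysis

A unit far from the output is revealed by clients that have a shifted bias at each unit along its path. The next lemma quantifies this.

**Lemma 4.** Under Assumptions 1 and 3, with $0<\lambda k\le1/2$, every $[-1,1]$-valued function of an unshifted pre-activation $z_u$ is $M$-visible, where $M^2=P^{O(D)}\lambda^{-D}$.

**Theorem 2.** There is an absolute constant $C$ such that the following holds under Assumptions 1 and 3, whenever $0<\lambda\le P^{-C}$. Algorithm 1 uses $O(LD\log P)$ rounds and
$$P^{O(D)}\lambda^{-2D}$$
clients and operations. With probability at least $0.9$,
$$\mathcal R_n\le\mathcal R_n^\star+1/P\quad\text{for all }0\le n\le P.$$

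*Proof.* Use the levels defined by (6) for the unshifted network, together with the constant function. Lemma 4 gives the second regularity condition.

For the first condition, note that only $\lfloor\xi_u\rfloor$ matters, and that clipping it to $[-P,2P]$ changes nothing. The functions of clients with fewer than $2D$ shifted units therefore span a space $\mathcal V$ of dimension at most $1+k(1+3Pk)^{2D}$. Take $Q=P^{C_1D}$ with $C_1$ large. The remaining clients have probability at most $(\lambda P)^{2D}$, and $F$ is independent of the shifts. Hence
$$\mathbb E[\|f_\theta\|_\infty^2\mathbf 1\{f_\theta\notin\mathcal V\}]\le P^{10}(\lambda P)^{2D}.$$
Since $\tau=P^{-O(D)}\lambda^D$, this is at most $\tau$ when $C$ is large. Lemma 1 applies, at cost $Q^{O(1)}M^4=P^{O(D)}\lambda^{-2D}$.

Let $p\le\lambda P$ be the probability that a client has any shift. Separating such clients from the others gives
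$$\mathbb E\|f_\theta-Tf_\theta\|^2\le P^{10}(4Q^{-4}+p).$$
For large $C_1$ and $C$, Lemma 2 yields $\mathcal R_n\le\mathcal R_n^{\rm lin}+1/(2P)$.

It remains to compare the two oracles. Let $r_n\le P^{10}$ be the Bayes risk of the population without shifts. Restricting attention to unshifted clients shows that $\mathcal R_n^\star\ge(1-p)r_n$. The unshifted population is Gaussian, so $r_n$ is attained by an affine rule. Its coefficients are bounded by $P^{O(1)}$, as shown in the proof of Lemma 2. Using this rule for all clients gives $\mathcal R_n^{\rm lin}\le r_n+pP^{O(1)}$. Thus $\mathcal R_n^{\rm lin}\le\mathcal R_n^\star+1/(2P)$ for large $C$. ∎

### 4.2 Lower Bounds

We use the assumption of local pseudorandom generators with polynomial stretch, in the form of [5, Assumption 2.1].

**Assumption 4.** For every constant $\omega>1$, there are a constant $\kappa$ and a predicate $\Lambda:\{0,1\}^\kappa\to\{0,1\}$ with the following property. Draw a uniform secret $r\in\{0,1\}^m$ and $m^\omega$ independent uniform $\kappa$-tuples $S$ of distinct indices in $[m]$. Given the tuples, no polynomial-time algorithm distinguishes the bits $\Lambda(r_S)$ from uniform bits with advantage greater than $1/3$.

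Encode $S$ by $x\in\{0,1\}^{\kappa m}$, with $x_{j,i}=\mathbf 1\{S_j=i\}$. Let $\mu$ be the resulting distribution, write $g_r(x)=\Lambda(r_S)$, and set $P=m^2$. In this subsection, constants may depend on $\kappa$ and $D$.

**Lemma 5.** For large $m$ and every secret $r$, there are two populations, each with $\mathbb E\|f_\theta-g_r\|^2=o(1)$, as follows.

(a) For fixed $D\ge2$ and $\lambda=o(1)$, the first satisfies Assumptions 1 and 3. Two labeled examples of $g_r$ suffice to simulate a two-sample client, so that $N$ simulated clients are within total variation distance $O(\sqrt N\lambda^D)$ of $N$ real ones.

(b) The second satisfies Assumptions 1 and 2(a). One labeled example of $g_r$ suffices to simulate a one-sample client exactly.

Both simulations run in polynomial time and do not use $r$.

**Theorem 3.** Under Assumption 4, no polynomial-time algorithm returns, with probability $0.9$ for every population in the stated class, an efficiently evaluable predictor with $\mathcal R_0\le\mathcal R_0^\star+1/100$ in either of the following settings.

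(a) Assumptions 1 and 3 hold with fixed $D\ge2$ and $\lambda=P^{-c}$ for a fixed $c>0$. The algorithm receives two samples from each of $o(\lambda^{-2D})$ clients.

(b) Assumptions 1 and 2(a) hold. The algorithm receives one sample from each of polynomially many clients.

*Proof.* Suppose that such an algorithm exists and uses $N$ clients. Choose $\omega$ with $2N+m\le m^\omega$. Given tuples and bits, simulate $N$ clients by Lemma 5, run the algorithm, and threshold its predictor at $1/2$. Accept if it predicts at least three quarters of $m$ unused bits.

If the bits are $\Lambda(r_S)$, the simulation error is $o(1)$. With probability $0.9-o(1)$, the predictor then has $\|\hat f-g_r\|^2\le0.01+o(1)$, so its classification error is at most $0.04+o(1)$. We therefore accept with probability at least $0.9-o(1)$. If the bits are uniform, the unused bits are independent of the predictions, and we accept with probability $o(1)$. This contradicts Assumption 4. ∎

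**Remark 2.** Theorems 2 and 3(a) determine the exponent of $1/\lambda$ exactly. The threshold is computational: the hard family has only $2^m$ members, so exhaustive search needs only $O(m)$ clients. The hard network has depth $D$ and is read out only at its last layer.

## 5 Clustered Learning

The algorithm never uses the fact that the clients share a single network. It therefore extends to mixtures, without estimating the clusters or their number.

**Theorem 4.** Let $\Pi$ be a mixture of an unknown number of populations, each of weight at least $1/P$. They share $\mu$ and $\sigma_\varepsilon$, but each has its own network of depth at most $L$ and satisfies Assumption 1. Suppose that either all components satisfy Assumption 2, or all satisfy Assumption 3 with the same $D$ and the same $0<\lambda\le P^{-C}$, for a suitable absolute constant $C$. Then, with the resources of Theorem 1 or Theorem 2 respectively, Algorithm 1 gives with probability at least $0.9$
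$$\mathcal R_n\le\mathcal R_n^{\rm lin}+1/P\quad\text{for all }0\le n\le P.$$

*Proof.* Include the component index in $\theta$. A function that is $M$-visible in a component of weight $\pi$ is $M/\sqrt\pi$-visible in the mixture: multiply $\psi$ by the component's indicator and divide by $\pi$. Take the union of the components' levels, level by level, and the sum of their spaces $\mathcal V$. This increases $M^2$ and the dimension by a factor of at most $P$. The bound (2), the remainder in the first regularity condition, and the bounds on $\mathbb E\|f_\theta-Tf_\theta\|^2$ all pass to the mixture by averaging. Lemmas 1 and 2 now apply as before. ∎

## 6 Conclusions

For fixed-point networks with the heterogeneity studied here, depth is not an obstacle to learning a prior. When hidden biases vary rarely, the number of two-sample clients needed by an efficient algorithm scales as $\lambda^{-2D}$, where $D$ is the read-out distance. The lower bound is conditional on local pseudorandom generators.

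Several questions remain open. Our error correction relies on quantization, so real-valued networks of unbounded depth are not covered. Theorem 2 needs rare shifts to keep the population close to a low-dimensional space. We also assume a common input distribution, and our exponents are far from practical. Finally, we do not know whether gradient descent on the variational objective of [1] can exploit heterogeneity in the same way.

## Appendix A: Proof of Lemmas

### A.1 Proof of Lemma 1

**One round.** Condition on the earlier rounds. The map $\Psi$ has dimension at most $(3Q)^3\le Q^4$. It satisfies $\|\Psi\|\le(2R)^3$, because $\|\Phi\|\le R$ on $G$. Let $\mathbf A$ and $\mathbf K$ be the expectations of $\hat{\mathbf A}$ and $\hat{\mathbf K}$. Independence of a client's two samples given $\theta$ implies
$$\mathbf a^\top\mathbf K\mathbf a=\mathbb E\langle f_\theta,\mathbf a^\top\Psi\rangle^2 .$$
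By (2) and Chebyshev's inequality in Frobenius norm, $Q^{O(1)}\tau^{-2}=Q^{O(1)}M^4$ clients ensure
$$\|\hat{\mathbf A}-\mathbf A\|\le\rho,\qquad\|\hat{\mathbf K}-\mathbf K\|\le\rho\tau \tag{7}$$
with probability at least $1-1/(20Q^2)$. There are at most $Q^2$ rounds, so we may assume (7) throughout. Evaluating the features costs $Q^{O(1)}$ operations per sample.

Define $U\mathbf a=\mathbf a^\top\mathbf W\Psi\in L^2(\mu)$. Then $U^*U=\mathbf W\mathbf A\mathbf W\preceq I$, and so $\mathbb E\|\mathbf W\Psi\|^2\le Q^4$. By Markov's inequality, a round removes mass at most $Q^4/R^2=Q^{-6}$ from $G$. At all times, therefore,
$$\mu(G^c)\le Q^{-4}. \tag{8}$$
The updated features have $T=U\mathbf V\mathbf V^\top U^*$, so $0\preceq T\preceq I$. They also satisfy $\|\Phi\|\le\rho^{-1/2}(2R)^3=Q^{O(1)}$ everywhere.

By the first regularity condition, $\mathbf W\mathbf K\mathbf W$ is the sum of a matrix of rank at most $Q$ and a matrix of norm at most $\tau$. By (7), it is within $\tau$ of $\mathbf W\hat{\mathbf K}\mathbf W$. The discarded eigenvalues of the latter are thus at most $2\tau$, and
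$$\mathbb E\langle f_\theta,U\mathbf a\rangle^2\le3\tau\|\mathbf a\|^2\quad\text{whenever }\mathbf V^\top\mathbf a=0. \tag{9}$$

Say that $\tilde g$ approximates $g$ with errors $(e_2,e_\infty)$ if
$$\|(g-\tilde g)\mathbf 1_G\|\le e_2\qquad\text{and}\qquad\sup_G|g-\tilde g|\le e_\infty .$$
Say that $g$ is *represented* with these errors if one can take $\tilde g=\mathbf c^\top\Phi$ with $\|\mathbf c\|\le1$.

**Lemma A.1.** Let $g$ be $M$-visible with $|g|\le1$. Suppose that $\tilde g=\mathbf c^\top\Psi$, with $\|\mathbf c\|\le Q$, approximates $g$ with errors $(e_2,e_\infty)$. After the update, $g$ is represented with errors
$$\big(e_2+2\delta,\ \ e_\infty+R(e_2+2\delta)\big).$$
Moreover, $\|g\mathbf 1_G-Tg\|\le e_2+2\delta$, where $G$ is the set before the update.

*Proof.* Put $\mathbf a=U^*g$ and $\tilde{\mathbf a}=\mathbf W^{-1}\mathbf c$. Then $\|\mathbf a\|\le1$ and $U\tilde{\mathbf a}=\tilde g$. Define
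$$\mathbf r_1=(I-U^*U)\tilde{\mathbf a}=\mathbf W(\hat{\mathbf A}+\rho I-\mathbf A)\mathbf c,\qquad \mathbf r_2=(I-\mathbf V\mathbf V^\top)\mathbf a .$$
By (7), $\|\mathbf r_1\|\le2\sqrt\rho\,Q=\delta$. By (4) and (9),
$$\|\mathbf r_2\|^2=\langle g,U\mathbf r_2\rangle\le M\sqrt{3\tau}\,\|\mathbf r_2\|,$$
so $\|\mathbf r_2\|\le\delta$.

Let $e=g\mathbf 1_G-\tilde g$. Since $\Psi$ vanishes outside $G$, we have $\|e\|\le e_2$ and $U^*g=U^*(g\mathbf 1_G)$. Direct substitution gives
$$g\mathbf 1_G-Tg=(I-UU^*)e+U\mathbf r_1+U\mathbf r_2,$$
$$\mathbf V\mathbf V^\top\mathbf a-\tilde{\mathbf a}=U^*e-\mathbf r_1-\mathbf r_2 .$$
Both right sides have norm at most $e_2+2\delta$. The first identity proves the $L^2$ claims. On the updated set $G$ we have $\|\mathbf W\Psi\|\le R$, so the second gives $|Tg-\tilde g|\le R(e_2+2\delta)$ there. Finally, $Tg=(\mathbf V^\top\mathbf a)^\top\Phi$ with $\|\mathbf V^\top\mathbf a\|\le1$. ∎

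The large factor $R$ enters only the uniform error and never multiplies the $L^2$ error. This is what allows the errors to survive $O(\log Q)$ rounds between corrections.

We also use the following observation. A polynomial of degree at most three in $x/B_0$ and functions $\mathbf c^\top\Phi$ with $\|\mathbf c\|\le1$ is linear in $\Psi$ on $G$. Its coefficient vector has norm at most the polynomial's absolute coefficient sum.

**Correction.** Put $\Delta=4R\delta$. Call a member $b$ of a level *settled* if it is represented with uniform error at most $\Delta$.

Suppose that $b$ is represented by $\tilde b$ with uniform error $e\le\sqrt{\delta/2}$. Since $\chi(\pm1)=\pm1$ and $\chi'(\pm1)=0$, on $G$ we have
$$|\chi(\tilde b)-b|\le\tfrac32e^2+\tfrac12e^3\le\delta .$$
Apply Lemma A.1 to $\chi(\tilde b)$. After the next round, the uniform error is at most $\delta+3R\delta\le\Delta$, so $b$ is settled. Because $\Delta\le\sqrt{\delta/2}$, a settled function stays settled in all later rounds.

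**One level.** Suppose that all levels before $\ell$ are settled. Take $b\in\mathcal B_\ell$, let $s_0$ be its associated function $s$, and put $s_{t+1}=\chi(s_t)$.

Substitute the representations of the earlier levels into the polynomial for $s_0$. The uniform error is at most $Q((1+\Delta)^3-1)\le4Q\Delta$. Define
$$E_t=3^t\cdot5Q\Delta .$$
By Lemma A.1, after one round $s_0$ is represented with errors $(E_0,3RE_0)$.

We have $3^{t^*}\le Q^7$, and so
$$3RE_{t^*}\le60Q^{18}\delta\le1/2. \tag{10}$$
Suppose that $s_t$ is represented with errors $(E_t,3RE_t)$ for some $t<t^*$. Both $s_t$ and its representation then lie in $[-3/2,3/2]$ on $G$, where $\chi$ is $2$-Lipschitz. Applying $\chi$ approximates $s_{t+1}$ with errors $(2E_t,6RE_t)$. Since $2\delta\le E_t$, Lemma A.1 represents $s_{t+1}$ in the next round with errors
$$(3E_t,\ 9RE_t)=(E_{t+1},\ 3RE_{t+1}).$$

Next we show that $s_{t^*}$ is close to $b$. The map $\chi$ is odd, maps $[0,1]$ into itself, and satisfies $\chi(s)\ge s$ there. On $[0,1/2]$ it satisfies $\chi(s)\ge11s/8$. Hence $|s_t|\ge1/2$ after $3\lceil\log_2Q\rceil$ steps. On $[0,1]$ we also have
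$$\tfrac32(1-\chi(s))\le\big(\tfrac32(1-s)\big)^2 .$$
A further $\lceil\log_2Q\rceil$ steps therefore give $|s_{t^*}-b|\le(3/4)^Q\le\delta$.

With (10), this shows that after $t^*+1$ rounds, $b$ is represented with uniform error at most $61Q^{18}\delta\le\sqrt{\delta/2}$. One correction round settles it. The argument is deterministic given (7), so it applies to all members of $\mathcal B_\ell$ at once.

**Conclusion.** By induction, all levels are settled after $L(t^*+2)$ rounds. In the last round, the correction argument applies to every $b$, with input errors at most $\delta$. Lemma A.1 and (8) give
$$\|b-Tb\|\le3\delta+Q^{-2}\le2Q^{-2}. \qquad∎$$

### A.2 Proof of Lemma 2

Put $\gamma=P^{-C_0/2}$, $\mathbf c_\theta=\mathbb E_x[f_\theta(x)\Phi(x)]$ and $\tilde f_\theta=Tf_\theta=\mathbf c_\theta^\top\Phi$. The averages $\hat{\mathbf m}$ and $\hat{\mathbf S}$ are unbiased for the first and second moments of $\mathbf c_\theta$. Projection onto the positive semidefinite cone is nonexpansive in Frobenius norm. Chebyshev's inequality therefore shows that, with probability $0.95$, the first and second moment functions of the learned prior are uniformly within $\gamma$ of those of $\tilde f_\theta$. Assume this event.

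Fix $n\le P$. For inputs $x_0,\dots,x_n$, let $\mathbf Z$ be the second moment matrix, over $\theta$, of
$$\big(f_\theta(x_0),\dots,f_\theta(x_n),1\big).$$
Let $\hat{\mathbf Z}$ be the corresponding matrix under the learned prior. Both $\mathbb E\|f_\theta\|^2$ and $\mathbb E\|\tilde f_\theta\|^2$ are at most $P^{10}$. By Cauchy–Schwarz, each entry of $\mathbf Z-\hat{\mathbf Z}$ has expected absolute value at most $3P^5\gamma$. Thus, outside a set of inputs of probability $P^{O(1)}\sqrt\gamma$, we have $\|\mathbf Z-\hat{\mathbf Z}\|\le\sqrt\gamma$. Call such inputs good.

The affine rule $\alpha_0+\boldsymbol\alpha^\top\mathbf y$ has conditional risk
$$\mathbf v^\top\mathbf Z\mathbf v+\sigma_\varepsilon^2\|\boldsymbol\alpha\|^2,\qquad \mathbf v=(1,-\boldsymbol\alpha,-\alpha_0).$$
The posterior mean from (3) minimizes the same expression with $\hat{\mathbf Z}$ in place of $\mathbf Z$.

For good inputs and either matrix, comparison with the zero rule shows that the minimizer has $\sigma_\varepsilon^2\|\boldsymbol\alpha\|^2\le P^{10}+1$. Its intercept is the mean of $f(x_0)-\sum_i\alpha_if(x_i)$ under the corresponding prior. Hence $\|\mathbf v\|\le P^{O(1)}$. For $\mathbf Z$, this bound holds at all inputs. Comparing the two minimizers, the posterior mean has conditional excess risk at most $P^{O(1)}\sqrt\gamma$ at good inputs.

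Clipping does not increase the error when $|f_\theta(x_0)|\le P^{13}$. Otherwise the clipped error is at most $2F$. Clipping therefore adds at most
$$4\,\mathbb EF^4/P^{26}\le1/(4P).$$
At the remaining inputs, the clipped rule has conditional risk $P^{O(1)}$. The total excess risk is at most $1/(4P)+P^{O(1)}\sqrt\gamma$, where the exponent does not depend on $C_0$. A large $C_0$ completes the proof. ∎

### A.3 Proof of Lemma 3

Drop the index $u$. Since $\phi(t)=\sum_{j=1}^B\mathbf 1\{t\ge jc\}$,
$$\phi(t+c)-\phi(t)=\mathbf 1\{0\le t<Bc\}.$$
For integers $|z|,|t_0|\le H$, it follows that
$$\mathbf 1\{z\ge t_0\}=\sum_{0\le j\le2H/(Bc)}\big[\phi(z-t_0-jBc+c)-\phi(z-t_0-jBc)\big].$$
This uses at most $2(2H+1)$ shifts, all in $[-3H,2H]$. By telescoping, $\Gamma$ is a combination of these $2H+1$ threshold functions with coefficients of magnitude at most two. The total coefficient sum is at most $4(2H+1)^2\le36P^2$. ∎

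### A.4 Proof of Lemma 4

Call an integer vector $\eta$ *admissible* if it has at most $D$ nonzero entries and $|\eta_u|\le3H_u$ for all $u$. Write $h_u^\eta$ for the output of $u$ under the shifts $\eta$. Write $z_u^\eta$ for its pre-activation before its own shift is added. Note that $|z_u^\eta|\le H_u$.

By (5) and $(1-\lambda)^k\ge1/2$, the event $\lfloor\xi\rfloor=\eta$ has probability
$$p_\eta\ge\pi:=\tfrac12(c_0\lambda/P)^D .$$
For $u\in\mathcal E$, the weight $\psi=\mathbf 1\{\lfloor\xi\rfloor=\eta\}(a_u-\bar a_u)/(p_\eta\sigma_u^2)$ shows that $h_u^\eta$ is $M_0$-visible, with $M_0=P/\sqrt\pi$.

We prove the following claim by induction on $j$. Suppose that $u$ starts a path of $j\le D$ units ending in $\mathcal E$. Let $\eta$ be admissible with at most $D-j$ nonzero entries, all in layers before that of $u$. Then for integers $|t|\le3H_u$, the function $\phi_u(z_u^\eta+t)$ is $(72P^3)^{j-1}M_0$-visible.

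For $j=1$, this function is $h_u^{\eta+te_u}$, where $e_u$ is the coordinate vector of $u$.

For $j>1$, let $v$ be the next unit on the path. Put $\eta'=\eta+te_u$ and $\eta''=\eta-H_ue_u$. Both satisfy the hypothesis of the claim for $v$ and $j-1$. By induction and Lemma 3, applied to $\Gamma(z)=z/H_v$, both $z_v^{\eta'}$ and $z_v^{\eta''}$ are $36P^3(72P^3)^{j-2}M_0$-visible.

The shift $\eta''$ switches $u$ off, and the other units in its layer have the same outputs under $\eta'$ and $\eta''$. Therefore
$$z_v^{\eta'}-z_v^{\eta''}=w_{vu}\,\phi_u(z_u^\eta+t).$$
Since $w_{vu}$ is a nonzero integer, the claim follows.

Take $\eta=0$ and apply Lemma 3 once more. This gives $M\le(72P^3)^DM_0$, and hence $M^2=P^{O(D)}\lambda^{-D}$. ∎

### A.5 Proof of Lemma 5

In both parts, all units are threshold gates $\mathbf 1\{z_u\ge1\}$, and $\sigma_\varepsilon=1$. All output weights have standard deviation $1/P$. The final gate has mean weight one, and the other means are zero.

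**(a)** For each pattern $p\in\Lambda^{-1}(1)$, the first layer contains $2D+1$ copies of the gate
$$\mathbf 1\Big\{\sum_{j,i}x_{j,i}\mathbf 1\{r_i=p_j\}\ge\kappa\Big\}.$$
This gate fires exactly when $r_S=p$. The sum of the first layer is therefore $(2D+1)g_r(x)$.

Layers $2,\dots,D-1$ have $2D+1$ units each, and layer $D$ has one unit. Each of these fires when the sum of the previous layer is at least $D+1$. Only the last unit is read out, and all shifts have $\nu_u=P$. The number $k$ of units is constant, and only the first layer depends on $r$. Assumptions 1 and 3 hold for large $m$, and $\mathbb E\|f_\theta-g_r\|^2=O(\lambda+P^{-2})$.

Suppose that fewer than $D$ units are shifted. By induction, the sum of each layer before the last differs from $(2D+1)g_r(x)$ by at most the number of shifted units in that layer. Indeed, such a sum makes every unshifted unit of the next layer output $g_r(x)$.

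Some layer contains no shifted unit. Its sum is exactly $(2D+1)g_r(x)$, or $g_r(x)$ if it is the last layer. From that layer onward, the network can be evaluated using only $g_r(x)$ and the shifts. We can thus sample, without knowing $r$, from the law $\mathbb P_<$ of a two-sample client conditioned on having fewer than $D$ shifts.

The real law is $\mathbb P=(1-\epsilon)\mathbb P_<+\epsilon\,\mathbb P_\ge$, with $\epsilon\le(\lambda k)^D$. Let $\mathbb P_0$ be the law with no shifts. Then $\mathbb P_<\ge\mathbb P_0/2$ for large $m$.

Condition on the inputs and output weights, and let $a$ be the weight of the last unit. Shifts change each label's mean by at most $|a|$. For unit-variance Gaussian densities with means $m_1$ and $m_0$, we have $\int p_1^2/p_0=e^{(m_1-m_0)^2}$. Joint convexity of $(p,q)\mapsto p^2/q$ therefore gives
$$\chi^2(\mathbb P\,\|\,\mathbb P_<)=\epsilon^2\chi^2(\mathbb P_\ge\,\|\,\mathbb P_<)\le2\epsilon^2\,\mathbb Ee^{2a^2}=O(\lambda^{2D}),$$
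where $\chi^2$ denotes the chi-square divergence. It bounds the KL divergence, which adds over clients. Pinsker's inequality gives total variation distance $O(\sqrt N\lambda^D)$.

**(b)** The bit $r_{S_j}$ is the OR of the terms $r_ix_{j,i}$. Binary trees for these ORs, followed by a constant-size circuit for $\Lambda$, compute $g_r$. This is a layered circuit of fan-in two, and its size $O(m)$ does not depend on $r$.

Next to each gate, add its complement, and read out all $k$ resulting units. Then $\sum_uh_u(x)^2=k/2$ at every input. Given $x$, a single label has law
$$\mathcal N\big(g_r(x),\ 1+(1+k/2)P^{-2}\big),$$
which can be sampled from $g_r(x)$ alone. Finally, $\mathbb E\|f_\theta-g_r\|^2=(1+k/2)P^{-2}=o(1)$. ∎

## References

[1] X. Zhang, W. Li, Y. Shao, Y. Liu, K. Zhou, and Y. Li, "Federated learning via variational Bayesian inference: Personalization, sparsity and clustering," arXiv:2303.04345.

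[2] X. Zhang, Y. Li, W. Li, K. Guo, and Y. Shao, "Personalized federated learning via variational Bayesian inference," *ICML*, 2022.

[3] M. Kim and T. Hospedales, "FedHB: Hierarchical Bayesian federated learning," arXiv:2305.04979.

[4] C. Riou, P. Alquier, and B.-E. Chérief-Abdellatif, "Bayes meets Bernstein at the meta level: An analysis of fast rates in meta-learning with PAC-Bayes," arXiv:2302.11709.

[5] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," *COLT*, 2021.

[6] A. Daniely, N. Srebro, and G. Vardi, "Computational complexity of learning neural networks: Smoothness and degeneracy," arXiv:2302.07426.

[7] S. Li, I. Zadik, and M. Zampetakis, "On the hardness of learning one hidden layer neural networks," arXiv:2410.03477.

[8] Z. Zheng, "Polynomial learning of positive ReLU networks under Gaussian inputs," arXiv:2610.25116.

[9] I. Diakonikolas, J. Diakonikolas, P. Wang, and N. Zarifis, "Learning positive linear combinations of ReLUs in fully polynomial time," arXiv:2610.32940.

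[10] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh, "Meta-learning for mixed linear regression," *ICML*, 2020.

[11] L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, and S. Shakkottai, "Provable multi-task representation learning by two-layer ReLU neural networks," arXiv:2307.06887.

[12] R. Rivest and R. Sloan, "Learning complicated concepts reliably and usefully," *AAAI*, 1988.

[13] D. Angluin, J. Aspnes, J. Chen, and Y. Wu, "Learning a circuit by injecting values," *Journal of Computer and System Sciences*, 2009.

[14] A. Daniely, "Deep networks learn deep hierarchical models," arXiv preprint, 2026.

[15] R. Livni, S. Shalev-Shwartz, and O. Shamir, "An algorithm for training polynomial networks," arXiv:1304.7045.

[16] A. Liu and J. Li, "Clustering mixtures with almost optimal separation in polynomial time," *STOC*, 2022.

[17] I. Diakonikolas and D. M. Kane, "Implicit high-order moment tensor estimation and learning latent variable models," arXiv:2411.15669.

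[18] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," *Automata Studies*, 1956.

[19] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *Journal of Computer and System Sciences*, 2004.

[20] K. Tiri and I. Verbauwhede, "A logic level design methodology for a secure DPA resistant ASIC or FPGA implementation," *DATE*, 2004.

[21] U. Evci, V. Dumoulin, H. Larochelle, and M. C. Mozer, "Head2Toe: Utilizing intermediate representations for better transfer learning," *ICML*, 2022.
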